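# Improved Approximation Algorithms for the Electric Vehicle Touring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the electric vehicle (EV) touring problem, a vehicle with battery capacity $U$ must visit a set of cities in a metric space, and the sum of its travel time and battery-swap time is to be minimized. Swap times lie in $[b_{\min},b_{\max}]$. For the on-site model, in which every city has a station and no distance exceeds $U$, Liao, Lu and Shen obtained the ratio $\frac{3(U+2b_{\max})}{2(U+b_{\min})}$. We improve this ratio whenever $b_{\max}>0$. For $b_{\max}\le U$, the ratio $9/4$ for uniform swap times drops below $2.041$, and the ratio $9/2$ for non-uniform swap times drops to $63/16$. For unrestricted swap times, we reduce the dependence on $B=(U+b_{\max})/(U+b_{\min})$ from linear to $O(\log^3 2B)$. In the off-site model, where every city is within $\alpha U$ of a station and $\alpha<1/2$, we replace the term $\frac1{1-2\alpha}$ in their ratio by $1+\ln\frac1{1-2\alpha}$.

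**Keywords.** *Approximation algorithm, electric vehicle, battery swapping, traveling salesman problem, vehicle routing*

## 1 Introduction

An electric vehicle that serves many locations can seldom do so on one battery. Battery switch stations extend its range, but every stop takes time, and the charge left in the returned battery is lost. A short route may therefore be expensive to drive.

Liao, Lu and Shen [15] modeled this trade-off as the *EV touring problem*, which generalizes the traveling salesman problem (TSP). In their *on-site station model* every city has a station. In their *off-site station model* every city is within distance $\alpha U$ of one. Their algorithms compute a short tour and then insert stops. The resulting ratios [15, Theorems 5.2 and 5.5, Table 1] are

$$\frac32\cdot\frac{U+2b_{\max}}{U+b_{\min}}\qquad\text{and}\qquad \frac32\cdot\frac{2(U+b_{\max})\frac{1}{1-2\alpha}-U}{U+b_{\min}},$$

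respectively. The coefficient $2$ reflects the possibility that the tour wastes half of every battery. In this paper, we take the battery into account while the tour is being built.

**Our contribution.** All algorithms run in polynomial time and assume the triangle inequality. Results 1 and 3 also use the on-site assumption of [15] that no distance exceeds $U$.

1. For the on-site model we obtain the ratio $\frac{3(U+\lambda b_{\max})}{2(U+b_{\min})}$, where $\lambda\in(5/3,2)$ depends on $b_{\max}/U>0$. For a uniform swap time $c$, this is at most $(5+\sqrt{10})/4<2.041$ if $c\le U$, and less than $5/2$ for every $c$. The previous bounds are $9/4$ and $3$.

2. For the on-site model with non-uniform swap times and $b_{\max}\le U$, we improve $9/2$ to $63/16$.

3. For the on-site model with arbitrary swap times we obtain the ratio $O(\log^3 2B)$, where $B=(U+b_{\max})/(U+b_{\min})$. The previous ratio is $\Theta(B)$.

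4. For the off-site model we replace $\frac1{1-2\alpha}$ in the formula above by $1+\ln\frac1{1-2\alpha}$, which is smaller for every $0<\alpha<1/2$.

## 2 Preliminaries

Inserting refueling detours into a TSP tour goes back to Li, Simchi-Levi and Desrochers [14] and to Khuller, Malekian and Mestre [13]. Like [15], these works lose a factor of order $1/(1-2\alpha)$. The algorithm of Karlin, Klein and Oveis Gharan [12] can replace that of Christofides [6] in [15], but the gain is minute. We know of no other improvement of the on-site ratios.

A related problem is *distance-constrained vehicle routing*, which has one depot, integer distances and a length bound $D$. Nagarajan and Ravi [16] obtained an $O(\log D)$ ratio by grouping cities according to their slack. Friggstad and Swamy [8] improved it to $O(\log D/\log\log D)$ through regret-bounded paths. Asghar and Tokekar [2] obtained $O(\log D)$ for tours with several identical stations and left unequal recharging times for future work. Logarithmic growth in the off-site model is thus not new. What result 4 adds is an explicit bound that improves on [15] at every $\alpha>0$.

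We also borrow several standard ideas: weight functions from bin packing [11], parity correction with path ends from Hoogeveen [10], covering by paths through a spanning forest [1], region growing [3], and the binary decomposition of prefixes [4].

We now fix the notation. Let $V$ be the set of cities, $F$ the set of stations, $w$ a metric on $V\cup F$, and $b(s)\ge0$ the swap time at station $s$. A *leg* is a walk of length at most $U$ that begins and ends at a station. A *tour* is a cyclic sequence of legs, each starting where the previous one ends, that visits every city. Vertices may be repeated. The cost of a tour is its length plus the swap time at the start of each leg. Thus the first battery is paid for in both models. (Off-site tours in [15] start with a full battery, but the denominator $U+b_{\min}$ of its ratios corresponds to counting that battery.)

In the proofs we scale so that $U=1$ and write $\beta=b_{\max}$. Fix an optimal tour with as few legs as possible. Let $W^*$ be its closed walk, $L^*$ its length and $K^*$ its number of legs. Then $K^*\ge L^*$ and

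$$OPT\ \ge\ (1+b_{\min})L^*+b_{\min}(K^*-L^*).\tag{1}$$

For a vertex set $T$ of even size, a *$T$-join* is an edge multiset whose odd-degree vertices are exactly $T$. A minimum-weight $T$-join can be found in polynomial time [7]. A closed walk through all vertices splits into two $T$-joins: cut it at one occurrence of each vertex of $T$ and take alternate segments.

The *Christofides walk* of a connected graph with nonnegative weights is an Euler tour of a minimum spanning tree together with a minimum join for the tree's odd-degree vertices. Its weight is at most that of the tree plus half that of any spanning closed walk. This does not require the weights to be metric.

## 3 Fixed Tour EV Touring

We first bound the cost of driving a given walk by a sum of edge weights. For $1<\lambda\le2$, put

$$\tau=1-\frac1\lambda,\qquad g(x)=\lambda x+\lambda(x-\tau)_+=\max\{\lambda x,\ 2\lambda x-\lambda+1\}.$$

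An edge is *short* if its length is at most $\tau$, and *long* otherwise. We write $g(e)$ for $g(w(e))$ and extend all edge weights additively to walks. In Sections 3.1 and 3.2 every vertex is a station and every edge of the walk has length at most $1$.

### 3.1 Uniform cost

The *greedy rule* swaps the battery only when the next edge cannot be completed.

**Lemma 3.1.** *If a walk $Q$ has length at least $\tau$, the greedy rule divides it into $k\le g(Q)+2-\lambda$ legs.*

*Proof.* If $k=1$, then $g(Q)\ge\lambda\tau=\lambda-1$, as required. Otherwise let $\ell_i$ be the length of leg $i$ and $e_i$ its first edge. For $i<k$ we have $\ell_i+w(e_{i+1})>1$, so

$$\lambda\ell_i+\lambda(w(e_{i+1})-\tau)_+>\lambda(1-\tau)=1.$$

Sum this over $i\le k-2$ and add $\lambda(\ell_{k-1}+\ell_k)>\lambda$. The result is $g(Q)>k-2+\lambda$. □

### 3.2 Non-uniform cost

Define $\hat w(u,v)=w(u,v)+g(w(u,v))\,\frac{b(u)+b(v)}2$.

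**Lemma 3.2.** *A closed walk $Q$ through a station $s_0$ can be divided into legs at total cost at most $\hat w(Q)+b(s_0)$.*

*Proof.* Write $Q$ as $v_0,\dots,v_n$ with $v_0=v_n=s_0$. For $0<i<n$, let $\mu_i$ be the average of $g$ over the two edges at position $i$. Lay out consecutive half-open intervals of lengths $\mu_1,\mu_2,\dots$ on the real line, and choose $\theta$ uniformly in $[0,1)$. Swap at $v_0$, and at each $v_i$ whose interval meets $\theta+\mathbb Z$. The expected cost is at most $\hat w(Q)+b(s_0)$.

Suppose positions $i<j$ are at distance $d>1$ along $Q$, so that $j\ge i+2$. Use $g(x)\ge2\lambda x-\lambda+1$ on the first and last edges between them, and $g(x)\ge\lambda x$ on the others. This gives $\sum_{i<t<j}\mu_t\ge\lambda d-\lambda+1>1$. Hence a swap occurs strictly between the two positions, and every outcome is feasible. There are $O(n)$ distinct outcomes, and we take the best. □

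### 3.3 Off-site stations

Let $r(v)\le\alpha<1/2$ be the distance from $v$ to its nearest station. A detour from $v$ to that station and back, including the swap, costs at most $p(v)=2r(v)+\beta$. Define the *rate*

$$\varphi(v)=\frac{2p(v)}{1-2r(v)}=\frac{2(1+\beta)}{1-2r(v)}-2 .$$

A walk of length $d$ from $u$ to $v$ is *admissible* if $r(u)+d+r(v)\le1$. We divide its length into the *share* $(d+r(v)-r(u))/2$ of $u$ and the share $(d+r(u)-r(v))/2$ of $v$. Both shares are nonnegative by the triangle inequality. For an admissible edge with shares $d_u$ and $d_v$, put

$$\tilde w(u,v)=w(u,v)+d_u\varphi(u)+d_v\varphi(v).$$

**Lemma 3.3.** *A closed walk $Q$ of admissible edges with $w(Q)>1$ can be driven, with detours, at cost at most $\tilde w(Q)$.*

*Proof.* Begin with a detour at every position of $Q$. Examine the positions in order of nonincreasing rate. Cancel a detour if the stretch between its two current neighboring detours is admissible, and keep it otherwise. All stretches remain admissible, so the result is feasible. At least two detours always remain, because $w(Q)>1$.

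The *holding* of a position is the sum of its shares in its two current stretches. Let $\Phi$ be the sum of $p$ over the kept positions, plus the sum of rate times holding over the unexamined positions. Initially $\Phi=\tilde w(Q)-w(Q)$. We show that $\Phi$ never increases.

Let $v$ be examined, with neighbors $u$ and $u'$ at distances $d$ and $d'$ along $Q$. If $v$ is canceled, the share of $u$ grows by $(d'+r(u')-r(v))/2$, which is one of the shares of $v$. The other share passes to $u'$. Each recipient is either already kept or has a rate no larger than that of $v$.

If $v$ is kept, its holding is

$$\tfrac12\bigl(r(u)+d+d'+r(u')\bigr)-r(v)>\tfrac12-r(v),$$

so its contribution to $\Phi$ was already at least $p(v)$. At the end, $\Phi$ bounds the cost of all detours. □

## 4 Electric Vehicle Touring

Table 1 summarizes the results of this section, with $\delta=1-2\alpha$. The on-site model has $V=F$. Entries marked (A) use the following assumption from [15]:

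**(A)** Every distance is at most $U$.

| Model | Cost | Condition | [15] | This paper |
|---|---|---|---|---|
| On-site | Uniform | $c\le U$ | $9/4$ | $(5+\sqrt{10})/4$ (A) |
| | Uniform | any $c$ | $3$ | $5/2$ (A) |
| | Non-uniform | $b_{\max}\le U$ | $9/2$ | $63/16$ |
| | Non-uniform | any $b_{\max}$ | $\Theta(B)$ | $O(\log^3 2B)$ (A) |
| Off-site | Uniform | $c\le U$ | $\frac3\delta-\frac34$ | $\frac94+3\ln\frac1\delta$ |
| | Non-uniform | $b_{\max}\le U$ | $\frac6\delta-\frac32$ | $\frac92+6\ln\frac1\delta$ |

Table 1: Approximation ratios for the EV touring problem

### 4.1 On-site station EV touring

Assume (A) and $\beta>0$. Let $\lambda$ be the unique solution in $(5/3,2)$ of

$$\beta\lambda(3\lambda-5)=2-\lambda .\tag{2}$$

Since (2) is quadratic, we can compute with $\lambda$ exactly. Note that $2/5<\tau<1/2$. Define

$$f(x)=x+\beta g(x),\qquad \pi=f(\tau)=(1+\lambda\beta)\tau,\qquad \bar f=\min\{f,\pi\}.$$

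Equation (2) is equivalent to

$$2\pi=1+(3-\lambda)\beta.\tag{3}$$

Under $f$, only long edges cost more than $1+\lambda\beta$ per unit length. We therefore build a spanning forest from short edges. We then choose the parities so that the graph decomposes into trails whose two ends lie in *different* trees. Such trails are long enough for Lemma 3.1, and the saving in that lemma helps pay for linking them.

---

**Algorithm 1:** Approximate the on-site EV touring problem

**Input:** an on-site instance satisfying (A).
**Output:** the cheapest tour generated below.

1. Compute a minimum spanning forest $S$ of the graph of short edges. Let $m$ be its number of trees.
2. If $m$ is even, mark one vertex in each tree and call Link$(S)$.
3. If $m\ge3$ is odd, try every edge $e$ joining two trees and each endpoint of $e$. Mark that endpoint, mark a fixed vertex in each other tree of $S+e$, and call Link$(S+e)$.
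4. If $m=1$, compute the Christofides walk under $f$. If the edges shorter than $1/5$ form a connected spanning graph, also compute its Christofides walk under $w$. Drive each walk by the greedy rule, starting at a cheapest station.

**procedure** Link$(S')$

1. Compute a join $J$ of minimum $f$-weight in the complete graph such that the odd-degree vertices of the multigraph $S'+J$ are exactly the marks.
2. Decompose $S'+J$ into trails that pair up the marks.
3. Drive the trails in any cyclic order by the greedy rule. Swap at both ends of each trail, and travel directly to the start of the next.

---

The decomposition exists because every component of $S'+J$ contains a mark: join an auxiliary vertex to all marks, take an Euler tour, and delete that vertex. The links between trails are feasible by (A).

Each trail $Q$ joins different trees of $S$, so $w(Q)>\tau$. By Lemma 3.1 and (3), the trail and the link after it cost at most

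$$w(Q)+\beta\bigl(g(Q)+3-\lambda\bigr)+1=f(Q)+2\pi .$$

Thus, with $m'$ marks, Link returns a tour of cost at most

$$f(S')+f(J)+m'\pi.\tag{4}$$

We next compare these quantities with $W^*$. Adding $m-1$ long edges to $S$ gives a minimum spanning tree under $\bar f$. Let $e^*$ be a longest edge of $W^*$. Since $W^*-e^*$ is connected and spanning,

$$f(S)+(m-1)\pi\le\bar f(W^*)-\bar f(e^*).\tag{5}$$

Put

$$\Lambda=\tfrac32(1+\lambda\beta)L^*,\qquad N=\Bigl(1+\frac{\lambda\beta}2\Bigr)\sum_{e\in W^*}(w(e)-\tau)_+ .$$

For every $x\ge 0$ we have $\bar f(x)+\frac12f(x)=\frac32(1+\lambda\beta)x-(1+\frac{\lambda\beta}2)(x-\tau)_+$. Hence

$$\bar f(W^*)+\tfrac12f(W^*)=\Lambda-N.\tag{6}$$

**Lemma 4.1.** *If $m\ge2$, Algorithm 1 returns a tour of cost at most $\Lambda$.*

*Proof.* The edge $e^*$ is long, so (5) gives $f(S)+m\pi\le\bar f(W^*)$. If $m$ is even, the claim follows from (4), (6) and $f(J)\le f(W^*)/2$.

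Suppose $m$ is odd. Let $e=uv$ be a shortest edge of $W^*$ that joins different trees. Let $T_u$ and $T_v$ be the parity sets required of $J$ when Step 3 uses $e$ and marks $u$ or $v$. These sets differ exactly in $\{u,v\}$.

Split $W^*$ into two $T_u$-joins. One of them contains $e$, and deleting a copy of $e$ from it gives a $T_v$-join. So for one choice of the mark, $f(J)\le(f(W^*)-f(e))/2$. By (4) and (6), the cost is at most

$$f(S)+f(e)+f(J)+(m-1)\pi\ \le\ \Lambda-N+\tfrac12f(e)-\pi .$$

The walk $W^*$ has at least two edges between different trees, each of length at least $w(e)$. Therefore

$$\tfrac12f(e)-\pi\le\tfrac12(f(e)-\pi)=(\tfrac12+\lambda\beta)(w(e)-\tau)\le N.\qquad\square$$

**Lemma 4.2.** *If $m=1$, Algorithm 1 returns a tour of cost at most $\Lambda+b_{\min}(K^*-L^*)$.*

*Proof.* A walk $Q$ from Step 4 with $k$ legs costs at most $w(Q)+b_{\min}+(k-1)\beta$. We have $b_{\min}\le\beta L^*/K^*+b_{\min}(K^*-L^*)$ and $\frac32\lambda>\frac52$. So the claimed bound holds whenever

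$$w(Q)\le\tfrac32L^*\quad\text{and}\quad k-1+L^*/K^*\le\tfrac52L^*.\tag{7}$$

Suppose $w(e^*)\ge1/5$, and let $Q$ be the first walk. If $w(Q)<\tau$, then $k=1$, and (7) holds because $L^*\ge2w(e^*)\ge2/5$. Otherwise Lemma 3.1, (5) and (6) bound the cost by

$$f(Q)+(2-\lambda)\beta\le\Lambda-\bar f(e^*)+(2-\lambda)\beta .$$

This is at most $\Lambda$, since $\bar f(e^*)\ge\lambda\beta/5\ge(2-\lambda)\beta$.

Now suppose $w(e^*)<1/5$. Then the second walk $Q$ exists, and $w(Q)\le\frac32L^*$. Every leg except the last is longer than $4/5$, so $k-1\le\frac{15}8L^*$. This gives (7) when $K^*\ge2$. When $K^*=1$, we have $L^*\le1$ and thus $k\le2$. In that case $k-1\le w(Q)\le\frac32L^*$, and (7) holds again. □

The two lemmas give our main result.

**Theorem 4.3.** *Under (A), the on-site EV touring problem with $b_{\max}>0$ can be approximated within*

$$\frac{3(U+\lambda b_{\max})}{2(U+b_{\min})},$$

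*where $\lambda\in(5/3,2)$ solves (2) with $\beta=b_{\max}/U$. For a uniform swap time $c$, this ratio is less than $5/2$, and it is at most $(5+\sqrt{10})/4$ when $c\le U$.*

*Proof.* By (1), the stated ratio times $OPT$ is at least $\Lambda+b_{\min}(K^*-L^*)$. This proves the first claim.

In the uniform case, eliminating $\beta$ by (2) turns the ratio into

$$\frac32\Bigl(1+\frac{(\lambda-1)(2-\lambda)}{3(\lambda-1)^2-1}\Bigr).$$

This expression decreases on $[5/3,2]$ and equals $5/2$ at $\lambda=5/3$. Since $\lambda$ decreases with $\beta$, the ratio increases with $\beta$. At $\beta=1$ we have $\lambda=(2+\sqrt{10})/3$, and the ratio is $(5+\sqrt{10})/4$. □

### 4.2 On-site stations with bounded non-uniform cost

Suppose $\beta\le1$. We do not assume (A), and we discard all edges longer than $1$. Take $\lambda=3/2$, so that $\tau=1/3$. The algorithm computes the Christofides walk under $\hat w$ and applies Lemma 3.2 with a cheapest station as $s_0$.

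The gain comes from the spanning tree, which can avoid long edges by attaching vertices directly to the stations used by the optimal tour.

**Lemma 4.4.** *Let $P$ be a leg of length $\ell$ from $s$ to $t$, and let $\bar b=(b(s)+b(t))/2$. There is a connected graph $H$ on the vertices of $P$ with*

$$\hat w(H)+\tfrac12\hat w(P)\le\tfrac{63}{16}\ell+\tfrac52\bar b .$$

*Proof.* Bound each distance between vertices of $P$ by the distance along $P$. Since $g(\theta x)\le\theta g(x)$ for $0\le\theta\le1$, it suffices to treat $\ell=1$. An edge of length $x$ has weight at most $\frac52x+\frac32(x-\frac13)_+$, and $P$ has at most two long edges. If it has none, $H=P$ gives at most $15/4$.

Suppose there is one long edge, of length $x$. Then $\hat w(P)\le2+\frac32x$, and $H=P$ suffices when $x\le5/12$. Otherwise form $H$ by replacing the long edge with $st$, whose weight is at most $1+\frac52\bar b$. The left side is then at most

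$$\tfrac52(1-x)+1+\tfrac52\bar b+1+\tfrac34x=\tfrac92-\tfrac74x+\tfrac52\bar b<\tfrac{63}{16}+\tfrac52\bar b .$$

Suppose there are two long edges, of total length $x$. Then $\hat w(P)\le\frac32+\frac32x$, and $H=P$ suffices when $x\le3/4$. Otherwise replace the first long edge by an edge from $s$ to its later endpoint, and the second by an edge from its earlier endpoint to $t$. The graph stays connected.

The new lengths $d_1,d_2$, measured along $P$, lie in $(1/3,2/3)$ and sum to at most $1$. Since $g(d_i)=3d_i-\frac12\le\frac32$, the two new edges weigh at most $2+\frac32\bar b$ together. The left side is at most

$$\tfrac52(1-x)+2+\tfrac32\bar b+\tfrac34+\tfrac34x=\tfrac{21}4-\tfrac74x+\tfrac32\bar b\le\tfrac{63}{16}+\tfrac32\bar b.\qquad\square$$

**Theorem 4.5.** *The on-site EV touring problem with $b_{\max}\le U$ can be approximated within $63/16$.*

*Proof.* The graphs $H$ of the optimal legs together form a connected spanning graph. The values $\bar b$ sum to $OPT-L^*$, which is at least $b_{\min}$. By Lemmas 3.2 and 4.4, the cost is at most

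$$\tfrac{63}{16}L^*+\tfrac52(OPT-L^*)+b_{\min}\le\tfrac{63}{16}OPT.\qquad\square$$

### 4.3 On-site stations with arbitrary non-uniform cost

Assume (A), and put $h(s)=(1+b(s))/(1+b_{\min})\in[1,B]$.

If $L^*\le2/3$, the Christofides walk under $w$ is a single leg, and starting it at a cheapest station gives the ratio $3/2$. The algorithm always tries this candidate, so assume $L^*>2/3$. If $K^*\ge2$, any two consecutive optimal legs have total length above $1$, since otherwise a swap could be omitted. Hence $K^*\le2L^*$, and this also holds if $K^*=1$.

Give a leg from $s$ to $t$ the *price* $h(s)+h(t)$. By (A), any family of legs covering $V$ can be linked into a tour whose cost is at most $1+b_{\min}$ times their total price. It remains to find a cheap cover.

A *half-leg* $P$ is a path of length at most $1/2$ that starts at a station $s_P$. Consider the linear program

$$\min\Bigl\{\sum_Ph(s_P)x_P\ :\ \sum_{P\ni v}x_P\ge1\ \ (v\in V),\ \ x\ge0\Bigr\}.$$

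The vertices of a leg are covered by two half-legs, one from each end. Since $K^*\le2L^*$, the optimum is at most $4\,OPT/(1+b_{\min})$.

The dual constraints are $\sum_{v\in P}y_v\le h(s_P)$. Rooted orienteering, which asks for a rooted path of bounded length and maximum reward, has a $3$-approximation [5, 9]. Running it from every station either finds a violated constraint or shows that $y/3$ is feasible. The ellipsoid method with approximate separation, as in [8, Lemma 3.1], then gives a solution with polynomial support and value $Z=O(OPT/(1+b_{\min}))$.

Let $A=\lceil\log_2B\rceil$. For $a=0,\dots,A$, let *class* $a$ consist of the stations with $2^{a-1}<h(s)\le2^a$. Assign each city to a class whose half-legs cover it to extent at least $1/(A+1)$, and multiply $x$ by $A+1$. The cities assigned to class $a$ are now fractionally covered by half-legs from that class. If $k_a$ is the total mass of these half-legs, then

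$$\sum_a2^ak_a\le2(A+1)Z.\tag{8}$$

Fix a class, and consider only the cities assigned to it. Let $D_v\le1/2$ be the distance from $v$ to the nearest station of the class, and let $\sigma_v=1-2D_v$. The *regret* of a sequence of cities $v_1,\dots,v_j$ is

$$D_{v_1}+\sum_{i<j}w(v_i,v_{i+1})-D_{v_j}.$$

Deleting cities does not increase regret, by the triangle inequality.

The cities on a half-leg of the class form a sequence of regret at most $\sigma_v$, for each city $v$ among them. Indeed, at most $\frac12-D_v$ of the half-leg follows $v$, so $D_{v_j}\ge2D_v-\frac12$, while the first two terms of the regret sum to at most $\frac12$. Conversely, a sequence of regret at most $\sigma_{v_j}$ becomes a leg when both ends are joined to their nearest stations in the class.

We use the following theorem of Friggstad and Swamy [8], in the form of [9, Theorem 2.2] with $\theta=1/2$. Here the regret of a rooted path is its length minus the distance between its ends.

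> In a rooted metric, a fractional cover by rooted paths with total mass $k$ and total regret $\xi R$, where $R\ge0$, can be rounded in polynomial time to a cover by at most $14\xi+\lceil2k\rceil$ rooted paths, each of regret at most $R$.

Adding a root at distance $D_v+1$ from each city $v$ gives a metric in which the two notions of regret agree. A nonempty fractional cover has mass at least $1$, so the next lemma follows.

**Lemma 4.6.** *Suppose a set $C$ is fractionally covered, with mass $k$, by sequences of regret at most $2R$, and $R\le\sigma_v$ for all $v\in C$. Then we can cover $C$ by at most $31k$ legs with ends in the class.*

We next remove the need for a common value of $R$.

**Lemma 4.7.** *If $C$ is fractionally covered by half-legs of the class with mass $k$, then we can cover $C$ by $O(k\log^22k)$ legs with ends in the class.*

*Proof.* Let $M=\lfloor2k\rfloor$ and $q=\lfloor\log_2M\rfloor+1$. For $1\le j\le M$, let $R_j$ be the least value such that the half-legs of regret at most $R_j$ have mass at least $j/2$. The *level* of a half-leg is the least $j$, if there is one, for which its regret is at most $R_j$.

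For $v\in C$, let $i$ be the largest index with $R_i\le\sigma_v$. It exists because the half-legs through $v$ have mass at least $1$. All half-legs of regret at most $\sigma_v$ together have mass below $(i+1)/2$, and those of regret at most $R_i$ have mass at least $i/2$. Hence levels $1,\dots,i$ cover $v$ to extent at least $1/2$.

Call a subset of $\{1,\dots,M\}$ of the form $\{(t-1)2^d+1,\dots,t2^d\}$ a *block*. The set $\{1,\dots,i\}$ is a disjoint union of at most $q$ blocks. Assign $v$ to one of these blocks whose levels cover it to extent at least $1/(2q)$.

For each block $I$, multiply the masses of its half-legs by $2q$ and apply Lemma 4.6 to its assigned cities with $R=R_{\max I}$. Every level lies in at most $q$ blocks, so at most $62q^2k$ legs are used. □

The on-site stations allow us to replace $k$ by $B$ inside the logarithm.

**Lemma 4.8.** *The cities assigned to class $a$ can be covered by legs of total price $O(2^ak_a\log^22B)$.*

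*Proof.* For $i=0,\dots,A$, apply Lemma 4.6 with $R=2^{-i}$ to the cities with $2^{-i}\le\sigma_v<2^{1-i}$. This uses $O(k_a\log2B)$ legs, each of price at most $2^{a+1}$.

Let $Y$ be the set of remaining cities. They have $\sigma_v<1/B$, so on any half-leg they lie within a stretch of length less than $1/(2B)$. For $C\subseteq Y$, let $k(C)$ be the mass of the half-legs that meet $C$. Let $C^+$ consist of the cities of $Y$ that lie on a positive-mass half-leg meeting $C$.

Start with a single city $C$, and replace $C$ by $C^+$ as long as $k(C^+)>2k(C)$. Then declare $C^+$ a *cluster*, delete it from $Y$, and repeat. The half-legs meeting $C$ meet no later cluster. Thus the masses of all clusters sum to at most $2k_a$.

Consider a cluster of mass $k$. If $k\le B$, apply Lemma 4.7.

If $k>B$, shortcut each half-leg that meets the cluster to its cities in the cluster. Let $n_t$ be the number of components of the cluster under edges of length at most $t$. Every component is fractionally covered, so

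$$n_t\le\sum_Px_P\bigl(1+|\{e\in P:w(e)>t\}|\bigr).$$

By construction, the cluster is connected by edges shorter than $1/(2B)$. Its minimum spanning tree therefore has length

$$\int_0^{1/(2B)}(n_t-1)\,dt\le k/B .$$

Double this tree and divide the resulting walk by the greedy rule, using the on-site stations. Any two consecutive legs have total length above $1$, so there are at most $4k/B+1\le5k/B$ legs. Each has price at most $2B$, for a total of at most $10k$. Summing over the clusters proves the lemma. □

By Lemma 4.8 and (8), the total price is $O(Z\log^32B)$. Linking the legs gives the following theorem.

**Theorem 4.9.** *Under (A), the on-site EV touring problem can be approximated within $O(\log^32B)$, where $B=(U+b_{\max})/(U+b_{\min})$.*

### 4.4 Off-site station EV touring

We assume that a feasible tour exists, but place no bound on the distances. Let $\rho$ be the ratio of any polynomial-time algorithm for the metric TSP.

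---

**Algorithm 2:** Approximate the off-site EV touring problem

**Input:** an off-site instance with $\alpha<1/2$.
**Output:** the cheapest tour generated over all stations $s_0$.

1. Compute a $\rho$-approximate TSP tour of $V\cup\{s_0\}$ under $w$. If its length is at most $1$, record it as a single leg from $s_0$.
2. Compute shortest-path distances under $\tilde w$ in the graph of admissible edges on $V\cup F$. If they are finite on $V\cup\{s_0\}$, find a $\rho$-approximate tour of this set and expand it into a closed walk $Q$.
3. If $w(Q)\le1$, record $Q$ as a single leg from $s_0$. Otherwise record the tour given by Lemma 3.3.

---

A leg cannot stay far from the stations throughout its length, so it meets the largest rate only near its middle. Put $\Gamma=2(1+\beta)\bigl(1+\ln\frac1{1-2\alpha}\bigr)-1$.

**Lemma 4.10.** *Every edge of $W^*$ is admissible, and $\tilde w(W^*)\le\Gamma L^*$.*

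*Proof.* Parametrize a leg by $[0,\ell]$, and let an edge $uv$ occupy $[t_0,t_1]$. Then $r(u)\le t_0$ and $r(v)\le\ell-t_1$, so the edge is admissible.

Assign the first $d_u$ units of the edge to $u$ and the rest to $v$. If $t$ is assigned to $u$, the definition of $d_u$ gives $r(u)+(t-t_0)\le r(v)+(t_1-t)$. Hence $r(u)\le\min\{t,\ell-t,\alpha\}$. The same bound holds for $r(v)$ at the points assigned to $v$. The weight of the leg is therefore at most

$$\int_0^\ell\Bigl(\frac{2(1+\beta)}{1-2\min\{t,\ell-t,\alpha\}}-1\Bigr)dt\ \le\ \ell\int_0^1\Bigl(\frac{2(1+\beta)}{1-2\min\{t,1-t,\alpha\}}-1\Bigr)dt=\Gamma\ell.\qquad\square$$

**Theorem 4.11.** *For $0\le\alpha<1/2$, the off-site EV touring problem can be approximated within*

$$\rho\cdot\frac{2(U+b_{\max})\bigl(1+\ln\frac1{1-2\alpha}\bigr)-U}{U+b_{\min}}.$$

*Proof.* Let $s_0$ be a station at which the optimal tour swaps. The stated ratio is at least $\rho$.

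If $\rho L^*\le1$, Step 1 records a tour of cost at most $\rho L^*+b(s_0)\le\rho\,OPT$. If $\rho L^*>1$ and $w(Q)\le1$, Step 3 does the same. In the remaining case, Lemmas 3.3 and 4.10 bound the cost by $\rho\Gamma L^*$, and (1) completes the proof. □

Taking $\rho=3/2$ gives the off-site entries of Table 1. For example, with $c\le U$ and $\alpha=0.45$, the uniform ratio falls from $29.25$ to less than $9.16$.

## 5 Concluding Remarks

We have improved the on-site ratio of [15] for every $b_{\max}>0$ under its distance assumption (A), and the off-site ratio for every $\alpha>0$. Under (A), we have also shown that the on-site ratio need only grow polylogarithmically with $B$. The constant hidden in that bound is large, so it is useful only for large $B$.

We do not prove matching lower bounds. Assumption (A) is a real restriction in our proofs of Theorems 4.3 and 4.9, where it makes the links feasible. It would be interesting to remove it, and to determine whether the uniform on-site problem admits a $2$-approximation for every swap time.
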